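\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newcommand\rd{\mathrm{d}}
\newcommand\supp{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Proof that Contracting Reservoirs\\ are KKL Output Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir computer forecasts a signal by feeding a trained readout back into a fixed dynamical system. Bizyaeva, Casta\~nos and Moreno recently proved that a contracting reservoir is a Kazantzis--Kravaris--Luenberger (KKL) output predictor: it synchronizes with the plant, its optimal readouts are exactly those that forecast perfectly, and training on a transient causes a controlled error. We give a shorter, self-contained proof, with one displayed chain for each of the three assertions. The idea is to identify a readout with its graph. Optimal training, exact reconstruction and exact forecasting then all express one inclusion of sets. We also remove the condition number from the prefactor of the error bound, and show that a locality hypothesis used in the original proof cannot be dropped.
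\end{abstract}

\section{Introduction}

\emph{Reservoir computing (RC)} builds a model of a time series in two stages \cite{jaeger,maass}. The series first drives a fixed dynamical system, and a static readout is fitted to recover the series from the state of that system. The readout then takes the place of the input, and the resulting autonomous system supplies the forecast.

The first stage has a counterpart in control theory. A \emph{Kazantzis--Kravaris--Luenberger (KKL) observer} is also a stable system driven by measurements and followed by a static map \cite{luenberger,kazantzis,andrieu}. Bizyaeva, Casta\~nos and Moreno turned this analogy into a theorem \cite[Proposition~III.1]{bcm}. Their result has three parts: exponential synchronization (A), the equivalence of optimal training, exact reconstruction and exact forecasting (B), and an error bound for training on unsynchronized data (C). Their proof quotes A from the literature, establishes B through four separate implications, and deduces C from A.

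Our observation is that training and feedback can both be described by the \emph{graph} of the readout. The loss vanishes when the data lie on the graph, and closing the loop confines the state--input pair to the graph. The four implications thus collapse into a single inclusion. Part A is proved directly by a classical one-line computation, and the estimates of \cite{bcm} for C are merged into one chain. The complete proof is in Section~\ref{sec:main}. It uses only calculus and the existence and uniqueness theorem for ordinary differential equations, together with the description \eqref{eq:support} of the support of a measure. Sections~\ref{sec:sharper} and~\ref{sec:examples} are complements and are not needed for it.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. For a symmetric positive definite matrix $P$ with extreme eigenvalues $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, put $\|v\|_P^2=v^\top Pv$. For a signal on $[0,\tau]$, put $\|v\|_\tau^2=\frac1\tau\int_0^\tau\|v(t)\|^2\rd t$.

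The support of a Borel probability measure $\mu$ on $\mathbb R^d$ consists of the points that lie in no open null set. The union of all open null sets is null, since $\mathbb R^d$ has a countable base. So an open set is null exactly when it misses the support, that is, for closed $F$,
\begin{equation}
\mu(F)=1\iff\supp\mu\subseteq F. \label{eq:support}
\end{equation}

\section{Predictors and Reservoirs}

We recall the setting of \cite{bcm}. The plant is
\begin{equation}
\dot x=f(x),\qquad u=h(x)\in\mathbb R^{n_u}, \label{eq:plant}
\end{equation}
with $f$ locally Lipschitz and $h$ continuous. It evolves in a compact forward invariant set $\mathcal X\subset\mathbb R^n$, with flow $\phi_t$.

\subsection{Contracting KKL Observers}
The output of the plant drives the system
\begin{equation}
\dot r=g(r,u),\qquad r\in\mathbb R^{n_r}, \label{eq:res}
\end{equation}
where $g$ is locally Lipschitz and differentiable in $r$. This system is \emph{uniformly contracting} if there are $P=P^\top\succ0$ and $\alpha>0$ such that
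\begin{equation}
P\frac{\partial g}{\partial r}(r,u)+\frac{\partial g}{\partial r}(r,u)^\top P\preceq-\alpha I \label{eq:contr}
\end{equation}
for all $(r,u)$. We then write
\begin{equation*}
\lambda=\frac{\alpha}{2\lambda_{\max}(P)},\qquad
\kappa=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}.
\end{equation*}
As in \cite{bcm}, we are given a \emph{synchronization map} $H$, a differentiable solution of the KKL equation
\begin{equation}
\frac{\partial H}{\partial x}(x)f(x)=g(H(x),h(x)),\qquad x\in\mathcal X. \label{eq:pde}
\end{equation}
By the chain rule, \eqref{eq:pde} says that for each $x_0\in\mathcal X$ the \emph{synchronized pair} $t\mapsto\bigl(H(\phi_t(x_0)),h(\phi_t(x_0))\bigr)$, $t\ge0$, solves \eqref{eq:res}.

\subsection{Reservoir Training and Feedback}
In RC the system \eqref{eq:res} is the \emph{reservoir}. A \emph{readout} is a member of the class $\mathcal W$ of locally Lipschitz maps $\mathbb R^{n_r}\to\mathbb R^{n_u}$. Given a probability distribution $\mu$ of pairs $(r,u)$, training minimizes
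\begin{equation}
\mathcal L_\mu(\omega)=\int\|u-\omega(r)\|^2\rd\mu \label{eq:loss}
\end{equation}
over $\omega\in\mathcal W$. Forecasts come from the closed loop
\begin{equation}
\dot r=g(r,\hat u),\qquad \hat u=\omega(r), \label{eq:loop}
\end{equation}
whose solutions are unique because its vector field is locally Lipschitz.

\subsection{A brief history of the result}
The implication from \eqref{eq:contr} to exponential convergence is classical. The mean value argument that we use for A goes back to Demidovich; see \cite{pavlov}, and \cite{lohmiller} for contraction theory in general. Hart gives a version for reservoirs with $P=I$ \cite[Theorem~2.9]{hart}, and the same Lyapunov function is indicated in \cite[Section~II-A]{bcm}. Existence, regularity and embedding properties of $H$, which are not part of the theorem considered here, are studied in \cite{andrieu,hart,pachy,alvarez}.

Lu, Hunt and Ott explained reservoir forecasting by combining synchronization with an exact readout \cite{lu}. On the observer side, Janny, Andrieu, Nadri and Wolf introduced \emph{output predictors}, which are contracting systems equipped with a feedback that generates the outputs of the plant \cite{janny}. Concurrently with \cite{bcm}, Saqib and Padoan related RC to the internal model principle and showed that a linear reservoir with an exact linear readout reproduces the plant output \cite[Proposition~3 and Corollary~7]{saqib}.

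The three-part statement below is due to \cite{bcm}, which contains the only earlier proof of it that we know. The comparison of the trained readout with the exact one in C, a standard step in least squares estimation, is retained from that proof.

\section{Optimal Readouts are Exact Predictors}\label{sec:main}

The proof compares two sets of state--input pairs, the synchronized set and the graph of a readout:
\begin{align*}
\mathcal S&=\{(H(x),h(x)):x\in\mathcal X\},\\
\Gamma_\omega&=\{(r,\omega(r)):r\in\mathbb R^{n_r}\}.
\end{align*}
The following is Assumption~1 of \cite{bcm}.

\begin{assumption}[Informative and Realizable Data]\label{ass}
We have $\supp\mu=\mathcal S$, and some $\omega^*\in\mathcal W$ satisfies $\omega^*\circ H=h$ on $\mathcal X$.
\end{assumption}

Along a plant trajectory $x(t)$, the distance between two readouts is measured by
\begin{equation*}
d_\tau(\omega_1,\omega_2)=\|\omega_1(H(x))-\omega_2(H(x))\|_\tau .
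\end{equation*}

\begin{proposition}[Reservoirs as KKL Output Predictors {\cite{bcm}}]\label{prop:main}
Let \eqref{eq:contr}, \eqref{eq:pde} and Assumption~\ref{ass} hold, and let $x(t),u(t),r(t)$ solve \eqref{eq:plant}, \eqref{eq:res} with $x(0)\in\mathcal X$.

\noindent\textbf{A.} For all $t\ge0$,
\begin{equation*}
\|r(t)-H(x(t))\|_P\le e^{-\lambda t}\|r(0)-H(x(0))\|_P .
\end{equation*}

\noindent\textbf{B.} For $\omega\in\mathcal W$, these conditions are equivalent:
\begin{enumerate}
\item $\omega$ minimizes \eqref{eq:loss} over $\mathcal W$;
\item $\omega\circ H=h$ on $\mathcal X$;
\item for each $x_0\in\mathcal X$, the closed loop \eqref{eq:loop} started at $H(x_0)$ has state $H(\phi_t(x_0))$ and output $h(\phi_t(x_0))$ at every time $t\ge0$.
\end{enumerate}

\noindent\textbf{C.} Let $0<\tau<\infty$. Let $\mathcal W_L\subseteq\mathcal W$ contain $\omega^*$ and consist of maps that are $L$-Lipschitz on a neighborhood $U$ of $H(\mathcal X)$. Suppose that $\|r(0)-H(x(0))\|<\varepsilon$ and that $r$ stays in $U$ on $[0,\tau]$. The latter is automatic if $\kappa\varepsilon\le\rho$, where $\rho\in(0,\infty]$ is the distance from $H(\mathcal X)$ to the complement of $U$. Then every minimizer $\hat\omega$ of $\|u-\omega(r)\|_\tau^2$ over $\mathcal W_L$ satisfies
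\begin{equation}
d_\tau(\hat\omega,\omega^*)\le2L\kappa\varepsilon\sqrt{\frac{1-e^{-2\lambda\tau}}{2\lambda\tau}} . \label{eq:bound}
\end{equation}
In particular, $d_\tau(\hat\omega,\omega^*)\le\delta$ as soon as $2L\kappa\varepsilon\le\delta\sqrt{2\lambda\tau/(1-e^{-2\lambda\tau})}$.
\end{proposition}

\begin{proof}
Put $\bar r=H(x)$ and $\xi=r-\bar r$, so that $\dot\xi=g(r,u)-g(\bar r,u)$.

A. At a fixed time, apply the mean value theorem to the scalar function $s\mapsto2\xi^\top Pg(\bar r+s\xi,u)$ on $[0,1]$. For some value $J$ of $\partial g/\partial r$ it gives
\begin{equation}
\begin{split}
\tfrac{\rd}{\rd t}\|\xi\|_P^2&=\xi^\top(PJ+J^\top P)\xi\\
&\le-\alpha\|\xi\|^2\le-2\lambda\|\xi\|_P^2 .
\end{split}\label{eq:A}
\end{equation}
So $e^{2\lambda t}\|\xi\|_P^2$ is nonincreasing, which rules out finite escape and proves A.

B. Each condition says that $\mathcal S\subseteq\Gamma_\omega$. For 2) this is the definition. For 1), since $\mathcal L_\mu(\omega^*)=0$ and $\Gamma_\omega$ is closed, \eqref{eq:support} gives
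\begin{equation*}
\text{1)}\ \Leftrightarrow\ \mathcal L_\mu(\omega)=0
\ \Leftrightarrow\ \mu(\Gamma_\omega)=1
\ \Leftrightarrow\ \mathcal S\subseteq\Gamma_\omega .
\end{equation*}
By uniqueness, 3) says that all synchronized pairs solve \eqref{eq:loop}. They already solve \eqref{eq:res}, so this says that they lie in $\Gamma_\omega$, and the points they visit form exactly $\mathcal S$.

C. By A, $\|\xi(t)\|<\kappa\varepsilon e^{-\lambda t}$, so $r$ stays in $U$ if $\kappa\varepsilon\le\rho$. Using $u=\omega^*(\bar r)$, the Lipschitz bounds on $U$ and the optimality of $\hat\omega$, we get
\begin{equation}
\begin{split}
d_\tau(\hat\omega,\omega^*)&=\|u-\hat\omega(\bar r)\|_\tau\\
&\le\|u-\hat\omega(r)\|_\tau+L\|\xi\|_\tau\\
&\le\|u-\omega^*(r)\|_\tau+L\|\xi\|_\tau\le2L\|\xi\|_\tau .
\end{split}\label{eq:C}
\end{equation}
This is at most $2L\kappa\varepsilon\|e^{-\lambda t}\|_\tau$, the right side of \eqref{eq:bound}.
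\end{proof}

The conclusions and constants are those of \cite[Proposition~III.1]{bcm}. The requirement that $r$ stay in $U$ is not printed in that statement, but is imposed in its proof by taking $\varepsilon$ small. For globally $L$-Lipschitz readouts we have $\rho=\infty$, and every $\varepsilon$ is allowed. For a general $U$, Section~\ref{sec:examples} shows that C is false without the requirement.

The main saving is in B. The original argument supposes that a minimizer is inexact at some point, chooses a ball around that point, and bounds the loss from below to reach a contradiction. It then treats the converse and the two dynamical implications separately. With the graph, no estimate is needed and every step is reversible.

\section{A sharper training error bound}\label{sec:sharper}

The factor $\kappa$ in \eqref{eq:bound} allows for transient growth of the Euclidean error. However, \eqref{eq:C} involves only the energy of that error. The usual device of integrating the Lyapunov inequality controls the energy directly, and moves $\kappa$ into the exponent.

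\begin{proposition}[Improved Error Bound]\label{prop:sharper}
Under the hypotheses of Proposition~\ref{prop:main}.C,
\begin{equation}
d_\tau(\hat\omega,\omega^*)\le2L\varepsilon\sqrt{\frac{1-e^{-2\kappa^2\lambda\tau}}{2\lambda\tau}}
\le\frac{2L\varepsilon}{\sqrt{2\lambda\tau}} . \label{eq:sharper}
\end{equation}
\end{proposition}

\begin{proof}
Let $E(t)=\int_0^t\|\xi(s)\|^2\rd s$. Integrating the first inequality in \eqref{eq:A} gives
\begin{equation*}
\lambda_{\min}(P)\dot E+\alpha E\le\|\xi\|_P^2+\alpha E\le\lambda_{\max}(P)\varepsilon^2 .
\end{equation*}
Thus $\dot E+2\kappa^2\lambda E\le\kappa^2\varepsilon^2$, and since $E(0)=0$,
\begin{equation*}
E(\tau)\le\kappa^2\varepsilon^2\int_0^\tau e^{-2\kappa^2\lambda t}\rd t
=\varepsilon^2\,\frac{1-e^{-2\kappa^2\lambda\tau}}{2\lambda}.
\end{equation*}
Substitute $\|\xi\|_\tau^2=E(\tau)/\tau$ into \eqref{eq:C}.
\end{proof}

Replacing the integrand $e^{-2\kappa^2\lambda t}$ by $e^{-2\lambda t}$ recovers \eqref{eq:bound}. The first bound in \eqref{eq:sharper} is therefore never larger than \eqref{eq:bound}, and it is strictly smaller when $\kappa>1$ and $L>0$.

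\section{Why locality and the factor two are needed}\label{sec:examples}

One scalar system settles both points. Take $f=0$, $h(x)=H(x)=x$, $\mathcal X=\{0\}$ and $g(r,u)=u-r$, and let $\mu$ be the point mass at $(0,0)$. With $P=1$ and $\alpha=2$ we have $\lambda=\kappa=1$. Any readout vanishing at $0$ can serve as $\omega^*$, and $d_\tau(\omega,\omega^*)=|\omega(0)|$. The training data are $u=0$ and $r(t)=ae^{-t}$, where we take $0<a<\varepsilon$.

First let $U=(-1,1)$, so that $\rho=1$, and let $\varepsilon>1$. Choose $a\in(1,\varepsilon)$ and $0<\tau<\ln a$. Let $\omega^*=0$, and let $\hat\omega$ equal $M>0$ on $(-\infty,1]$, vanish on $[ae^{-\tau},\infty)$, and be affine in between. Both readouts are constant on $U$ and have zero training loss, so both are minimizers over $\mathcal W_L=\{\omega^*,\hat\omega\}$. Their distance $M$ is arbitrary. Hence no bound is possible in general once the data leave $U$, and the threshold $\kappa\varepsilon\le\rho$ is exact in this example.

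Next let $U=\mathbb R$ and $L>0$, and let $m=a(1-e^{-\tau})/\tau$ be the mean of $r$ on $[0,\tau]$. Take $\omega^*(r)=Lr$ and $\hat\omega(r)=L(r-2m)$. Since $\|r-2m\|_\tau=\|r\|_\tau$, both are again minimizers over $\mathcal W_L=\{\omega^*,\hat\omega\}$, and their distance is $2Lm$. As $\tau\to0$ and $a\to\varepsilon$, this distance and the right side of \eqref{eq:bound} both tend to $2L\varepsilon$. The factor $2$ therefore cannot be lowered.

\section{Discussion}

The link between training and prediction in a reservoir is the inclusion $\mathcal S\subseteq\Gamma_\omega$. The set $\mathcal S$ is at once the support of the data and the union of the synchronized trajectories, so a graph that carries the data also carries those trajectories. Contraction plays no part in this step. Its role is to bring an arbitrary initial state toward $\mathcal S$, and the single inequality \eqref{eq:A} accounts both for the rate of approach and for the cost of training on the transient. The inclusion constrains the readout only on $H(\mathcal X)$. Whether that set attracts nearby trajectories of the closed loop is a separate question, as the unstable exact predictors of \cite{saqib} illustrate.

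\end{document}
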